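\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prb}{Problem}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Proof}]}{\hfill$\square$\end{trivlist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{The Competitive Ratio of Platform Utility in Random-Order Crowd-sourcing with Subadditive Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to a constant factor, how much utility (value minus payments) a truthful crowd-sourcing platform can guarantee when $n$ users arrive in uniformly random order and the value function is subadditive. The benchmark is an offline platform that knows all costs, pays exactly those costs, and may hire anybody except the best single user. We give a truthful, individually rational and always profitable online mechanism with competitive ratio $O(\log n)$. The value function need not be monotone and may encode any downward-closed constraint. The ratio is optimal already for coverage values, in two senses. No truthful offline mechanism does better against this benchmark, and no truthful online mechanism does better against the utility of the offline VCG mechanism.

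If each user has private costs for $K$ alternative jobs, the ratio is $O(\log(nK))$. If the jobs come from a common catalog of $K$ task sets and costs are non-negative, the optimal ratio is $\Theta(\log K)$ for every $n\ge K$. The upper bounds follow from one theorem that holds for arbitrary value functions: with high probability, posted prices earn the value of a certain offline game in which users are paid only their costs. The mechanisms take exponential time, and polynomial time is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{abstract}

\section{Introduction}

A crowd-sourcing platform buys measurements, such as traffic or road surface readings, from the owners of smart phones. The readings of different users overlap, so the value of a user depends on who else is hired. Each user privately knows its cost. The platform therefore runs a reverse auction, and its \emph{utility} is the value it receives minus the payments it makes.

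In the \emph{offline} case all bids are available together. In the \emph{online} case each user must be hired and paid, or rejected, when it arrives. Four properties are usually asked of a mechanism: truthfulness, individual rationality, profitability and computational efficiency \cite{msensing}. None of them says that the platform earns much, since hiring nobody satisfies all four.

Subramanian, Sai Kanth and Vaze \cite{smart} proposed an offline mechanism, SMART, modeled on the VCG mechanism. They also proposed ONLINE-SMART, which rejects the first few users and prices the others against them. They left open how far the offline utility is from the optimum, and how far the online utility is from the offline utility. The obstacle they point to is that the two mechanisms pay their winners differently. Payments can indeed consume everything: with additive task values and disjoint task sets, ONLINE-SMART pays each winner its whole value and earns nothing. We ask the two questions for the best possible mechanisms.

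In prior work, Deng et al.\ \cite{deng} give efficient offline and online truthful mechanisms for monotone submodular values. Their guarantees concern value minus \emph{cost} and are bi-criteria, so they become vacuous when costs are close to values. The utility is only required to be non-negative. Prior-free profit has been studied offline for digital goods \cite{ghksw}, for structured procurement \cite{cary}, and for combinatorial auctions \cite{micali}, where a logarithmic fraction of the welfare without the best bidder can be earned. Online revenue was compared with offline Vickrey revenue for identical items in \cite{hkp}. Online procurement under a budget has a different objective; see \cite{cft}.

The closest work is on secretary problems with general downward-closed constraints, which have neither costs nor payments. Their ratio is $\Omega(\log n/\log\log n)$ \cite{bik}, and polylogarithmic algorithms were given in \cite{rub,rs17}. Rubinstein and Singla \cite{rs26} recently obtained $O(\log n)$ for XOS objectives, which gives $O(\log^2 n)$ for monotone subadditive ones. See also \cite{zhang} for tight bounds with additive objectives. The natural way to earn money with such an algorithm is to guess a profit margin first, and this guess costs a further logarithm.

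In this paper we show that the losses from private costs and from online arrival do not multiply. Assume a uniformly random arrival order and a subadditive value function. Let $W$ be the largest value minus cost attainable without the best single user.
\begin{itemize}
\item If every user has at most $K$ alternative jobs, each with its own private cost, a truthful, individually rational and profitable online mechanism has expected utility $W/O(\log(nK))$ (Theorem~\ref{thm:main}). The users of \cite{smart} have $K=1$.
\item If jobs come from a common catalog of $K$ task sets and costs are non-negative, the ratio is $O(\log K)$, however many users there are (Theorem~\ref{thm:catalog}). Here even the tasks that a user is able to perform are private.
\item For $K=1$ and coverage values, every truthful offline mechanism loses $\Omega(\log n)$ against $W$, and every truthful online mechanism loses $\Omega(\log n)$ against the VCG utility. In the catalog model the loss is $\Omega(\log K)$ when $n\ge K$ (Theorem~\ref{thm:lower}).
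\end{itemize}

The proofs pass through an offline \emph{nomination game}. For its $r$th hire the platform must nominate $dr$ users. An adversary picks one of them, who is paid its cost. We first show, by an exact partition lemma, that for subadditive values the game loses only a factor $O(d+\log n)$, apart from the contribution of $d$ single users. We then show that for \emph{any} value function, and a suitable $d=O(\log(nK))$, posted prices earn the full value of the game with high probability (Theorem~\ref{thm:extract}). The mechanism offers each user the largest payment after which a fixed target can still be reached. Online and offline payments thus never have to be compared.

Several ideas are borrowed. The union bound over small sets of hired users is from \cite{rub}. The growing nomination lists are a form of the big-decisions-first principle of \cite{rs26}. Estimating a target on one group of users and extracting it from another is from \cite{ghksw}.

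Our mechanisms do not have the fourth property. They take exponential time, and no efficient mechanism can have such a ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Remark~\ref{rem:np}). The constants are large and have not been optimized.

\section{System Model}

Let $U$ be a set of $n\ge2$ users. User $i$ owns a set $J_i$ of at most $K$ \emph{jobs}, and the sets $J_i$ are disjoint. An \emph{assignment} is a set $A$ of jobs with distinct owners, and $U(A)$ is the set of these owners. We write $A+e$ for $A\cup\{e\}$ and $X-i$ for $X\setminus\{i\}$.

The platform has a value $v(A)\in\mathbb{R}\cup\{-\infty\}$ for each assignment, with $v(\emptyset)=0$. We call $v$ \emph{subadditive} if
\begin{equation}\label{eq:sub}
v(A\cup B)\le v(A)+v(B)
\end{equation}
whenever $A$ and $B$ are disjoint and $A\cup B$ is an assignment. Monotonicity is not assumed. Setting $v=-\infty$ outside a downward-closed family preserves \eqref{eq:sub}, so feasibility constraints are included.

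In crowd-sourcing a job is a set of tasks, and $v(A)=\chi(\tau(A))$, where $\tau(A)$ is the set of tasks performed in $A$. This $v$ is subadditive whenever $\chi$ is. If $\chi$ is a sum of non-negative task values, $v$ is a \emph{coverage} function.

Job $e$ has a cost $c_e\in\mathbb{R}\cup\{\infty\}$, known only to its owner. It is \emph{available} if $c_e<\infty$. Put $c(A)=\sum_{e\in A}c_e$. The \emph{surplus} of $A$ is
\[
g(A)=v(A)-c(A).
\]
If $v$ is subadditive then so is $g$. In general $g$ is neither monotone nor non-negative, even for coverage values. If the platform hires $A$ and pays $P$ in total, its utility is $v(A)-P$. The utility of a user is its payment minus the cost it incurs.

In the online scenario the instance is fixed and the users arrive in uniformly random order. The platform knows $n$ and $K$. When user $i$ arrives, the platform sees $J_i$ and a bid for each job in it. It can evaluate $v$ on assignments of users that have arrived. It must fix the job and the payment of user $i$ at once. We require the following three properties for every arrival order and every outcome of the mechanism's coins.
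\begin{itemize}
\item \emph{Individual rationality:} a user that bids its costs has non-negative utility.
\item \emph{Profitability:} the platform has non-negative utility.
\item \emph{Truthfulness:} bidding its costs maximizes a user's utility, whatever the others bid.
\end{itemize}

Let $\OPT(X)$ be the largest surplus of an assignment of users in $X$, and let $w_i=\OPT(\{i\})\ge0$. Fix a user $i^*$ maximizing $w_i$, and put
\[
w^{(2)}=\max_{i\ne i^*}w_i,\qquad W=\OPT(U-i^*).
\]
Leaving out one user is standard \cite{ghksw,micali}, because no fixed fraction of the surplus of a lone user can be extracted truthfully. The benchmark $W$ is at least the utility of the offline VCG mechanism, since
\begin{equation}\label{eq:vcg}
u_{\mathrm{VCG}}=\OPT(U)-\sum_{i}\big(\OPT(U)-\OPT(U-i)\big)\le W.
\end{equation}

\begin{prb}
Find the smallest $\rho$ such that some truthful, individually rational and profitable online mechanism has expected utility at least $W/\rho$ on every instance with subadditive $v$.
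\end{prb}

Throughout, $N\ge2$ is an upper bound on the number of available jobs. One can always take $N=nK$. We set
\begin{equation}\label{eq:par}
\ell=\lceil\ln N\rceil+3,\qquad M=\exp(\ell),\qquad q=300\,\ell .
\end{equation}
Thus $M>20N$ and $M>54$. There are at most $N^r$ assignments of $r$ available jobs.

\section{Offline Case}

In this section all costs are known, and hired users are paid their costs.

\subsection{Design of the Nomination Game}

Fix a target $\theta\ge0$. A \emph{position} is a pair $(A,P)$ of an assignment and a total payment $P\in\mathbb{R}$. It is \emph{solvent} if $v(A)-P\ge0$, and \emph{final} if $v(A)-P\ge\theta$.

Let $X\subseteq U$, and let $k\ge0$ and $d\ge1$ be integers. By backward induction on $|A|$, we define $(A,P)$ to be \emph{$(k,d)$-winning in $X$} if
\begin{itemize}
\item it is final, or
\item it is solvent, and at least $k$ users of $X\setminus U(A)$ own an available job $e$ such that $(A+e,P+c_e)$ is $(k+d,d)$-winning in $X$.
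\end{itemize}
The users in the second case are called \emph{witnesses}.

The \emph{value} $V_d(X)$ is the largest target for which $(\emptyset,0)$ is $(d,d)$-winning in $X$. It is the utility that the platform can force, without ever being in deficit, if an adversary picks its $r$th hire from $dr$ nominees. The maximum exists. Indeed, target $0$ is winning, targets above $\OPT(X)$ are not, and the target matters only through the finite family $\{A:g(A)\ge\theta\}$.

\subsection{Walk Through Example}

Take $d=2$ and eight users with one job each. Let the surplus be additive, with values $9,8,7,5,4,3,2,1$. The platform always nominates the best remaining users.
\begin{enumerate}
\item It nominates two users and gains at least $8$.
\item It nominates four users, all among the best five, and gains at least $4$.
\item It nominates the remaining six and gains at least $1$.
\end{enumerate}
Hence $V_2(U)\ge13$. For general $d$, the $r$th hire has rank less than $(d+1)r$. The platform therefore collects about a $1/d$ share at every scale of surplus, apart from the first $d$ users. We now prove a similar bound for all subadditive values, where there is no ranking to follow.

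\subsection{Properties of the Game}

\begin{lem}\label{lem:basic}
The following hold for every $v$.
\begin{enumerate}
\item[(a)] A winning position remains winning if $P$, $\theta$ or $k$ is decreased, or if $X$ is enlarged.
\item[(b)] The set of $P$ for which $(A,P)$ is $(k,d)$-winning in $X$ is empty or of the form $(-\infty,P^*]$ with $P^*\le v(A)$.
\item[(c)] Whether $(A,P)$ is winning depends on $X$ only through $X\setminus U(A)$.
\item[(d)] If $k\ge1$ and $(A,P)$ is $(k,d)$-winning in $X$, then it is $(k-1,d)$-winning in $X-i$ for every user $i$.
\end{enumerate}
\end{lem}

\begin{pf}
Each part follows by backward induction on $|A|$. Parts (a) and (c) are immediate from the definition. For (b), the set is built from closed half-lines and empty sets by finitely many unions and intersections, and all winning positions are solvent. For (d), suppose that the position is not final. At least $k-1$ witnesses differ from $i$, and by induction their jobs lead to positions that are $(k-1+d,d)$-winning in $X-i$.
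\end{pf}

A winning strategy survives random sampling of the users.

\begin{lem}\label{lem:thin}
Let $X$ contain each user independently with probability $\lambda$. If $d'=\lambda d/2$ is an integer and $d'\ge q$, then $V_{d'}(X)\ge V_d(U)$ with probability at least $1-M^{-3}$.
\end{lem}

\begin{pf}
Take $\theta=V_d(U)$. Consider an assignment $A$ of $r$ available jobs such that $(A,c(A))$ is $(d(r+1),d)$-winning in $U$ and is not final. Fix $d(r+1)$ witnesses for it. By the Chernoff bound, fewer than $d'(r+1)$ of them lie in $X$ with probability at most
\[
\exp(-d'(r+1)/4)\le M^{-75(r+1)}.
\]
The sum over all $A$ is at most $\sum_{r\ge0}N^rM^{-75(r+1)}\le M^{-3}$. If none of these events occurs, backward induction shows that every such position is $(d'(r+1),d')$-winning in $X$. The claim is the case $A=\emptyset$.
\end{pf}

The next lemma is purely combinatorial. It has to produce a partition. A cover would not do, because the surplus is not monotone.

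\begin{lem}\label{lem:part}
Let $O$ be a non-empty finite set, $d\ge1$ an integer, and $\mathcal L$ a family of subsets of $O$ with $\emptyset\in\mathcal L$. Suppose that for every $A\in\mathcal L$ the set
\[
F(A)=\{e\in O\setminus A: A+e\notin\mathcal L\}
\]
has fewer than $d(|A|+1)$ elements. Then $O$ is a disjoint union of at most $d$ singletons and at most $36d+16\ln|O|$ members of $\mathcal L$.
\end{lem}

\begin{pf}
Use the elements of $F(\emptyset)$ as the singletons, and let $O'=O\setminus F(\emptyset)$. For every $A\in\mathcal L$, including $A=\emptyset$,
\begin{equation}\label{eq:forb}
|F(A)\cap O'|\le 2d|A|.
\end{equation}

Let $h=3d$ and $p=1-2^{-1/h}$, so that $p\le(\ln2)/h\le1/(4d)$. Give each element of $O'$ a stack of $h$ independent coins, each showing heads with probability $p$. Let $B$ be the set of elements whose stack contains a head. Since $(1-p)^h=1/2$, the set $B$ is a uniformly random subset of $O'$. We try to partition $B$ while revealing the coins.

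Call an element \emph{open} if it has an unrevealed coin and all its revealed coins are tails. An open element with $a$ unrevealed coins has weight $2^a$. Other elements have weight $0$.

In one \emph{round}, list the open elements in order of their weights $y_1\ge\dots\ge y_m$, and start with $A=\emptyset$. Repeatedly take the first listed element that has not been tested in this round and is not in $F(A)$. \emph{Test} it by revealing its next coin, and add it to $A$ if the coin shows heads. The round ends when no element can be taken. The set $A$ always belongs to $\mathcal L$, and the sets built in different rounds are disjoint.

Condition on the earlier rounds. Let $H_j$ be the number of heads in the first $j$ tests of this round, or in all its tests if there are fewer. Then $\E H_j\le pj$. By Markov's inequality, for each $j\ge1$,
\[
\Pr[\,2dH_{j-1}\le j-1\,]\ge1/2 ,
\]
the case $j=1$ being trivial. Suppose that this event occurs and that $2j-1\le m$. After the tests counted by $H_{j-1}$, at most $j-1$ listed elements have been tested. By \eqref{eq:forb}, at most $j-1$ lie in $F(A)$. So a $j$th test takes place, on an element of weight at least $y_{2j-1}$. The expected total weight tested in the round is therefore at least
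\[
\tfrac12(y_1+y_3+y_5+\cdots)\ge\tfrac14(y_1+\dots+y_m).
\]
A test removes at least half the weight of an element. Hence each round multiplies the expected total weight by at most $7/8$.

The initial weight is at most $2^h|O|$. After
\[
s=\lceil 8(h\ln2+\ln|O|)\rceil\le18d+8\ln|O|
\]
rounds the expected weight is less than $1$. An open element has weight at least $2$, so with probability more than $1/2$ no element is open. In that case the sets built in the $s$ rounds have union exactly $B$.

Thus more than half of all subsets of $O'$ are disjoint unions of $s$ members of $\mathcal L$. Some subset and its complement in $O'$ both have this property, which proves the lemma.
\end{pf}

\begin{thm}\label{thm:game}
Let $v$ be subadditive, and let $O$ be a non-empty assignment all of whose subsets have non-negative surplus. For every integer $d\ge1$,
\[
g(O)\le d\max_{e\in O}g(\{e\})+(36d+16\ln|O|)\,V_d(U).
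\]
In particular, if $d\ge16\ln N$, then
\begin{equation}\label{eq:W}
W\le d\,w^{(2)}+37d\,V_d(U).
\end{equation}
\end{thm}

\begin{pf}
Fix any target $\theta>V_d(U)$. Let $\mathcal L$ consist of the sets $A\subseteq O$ for which $(A,c(A))$ is not $(d(|A|+1),d)$-winning in $U$. Then $\emptyset\in\mathcal L$.

Let $A\in\mathcal L$. Its position is not final, so $g(A)<\theta$. Its position is solvent, so it has fewer than $d(|A|+1)$ witnesses. The jobs of $O$ have distinct owners, and hence $|F(A)|<d(|A|+1)$. Apply the subadditivity of $g$ to the partition given by Lemma~\ref{lem:part}, and let $\theta$ decrease to $V_d(U)$. This gives the first inequality.

For \eqref{eq:W}, we may assume $W>0$. Let $O$ be an assignment of $U-i^*$ with $g(O)=W$. For every $A\subseteq O$,
\begin{equation}\label{eq:nonneg}
g(A)\ge g(O)-g(O\setminus A)\ge0 .
\end{equation}
Also $|O|\le N$, and $g(\{e\})\le w^{(2)}$ for all $e\in O$.
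\end{pf}

\subsection{Discussion}

By \eqref{eq:W}, it is enough to earn constant fractions of $w^{(2)}$ and of $V_d(U)$ for some $d=\Theta(\log N)$. The first is a single item problem. For the second, suppose that the platform knew whom to nominate. One of $dr$ nominees arrives after about a $1/(dr)$ fraction of the users, and these waiting times sum to about $(\ln N)/d$. So there is enough time to play the game. What remains is to play it without knowing the future users, or the cost of the present one.

\section{Online Scenario}

The platform draws $n$ independent uniform numbers from $[0,1]$, sorts them, and attaches them to the users as they arrive. The users then have independent uniform \emph{arrival times}. Let $S$, $R$ and $Z$ be the sets of users that arrive in $[0,\frac14]$, $(\frac14,\frac12]$ and $(\frac34,1]$, respectively. The set $Z$ is used only in the analysis.

\subsection{ONLINE-SAFE Algorithm}

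The users in $S$ and $R$ are observed and rejected. The bids of $S$ fix the target $\theta=V_{16q}(S)$, and $R$ serves as a reference set. From now on, $k$-winning means $(k,q)$-winning for this target.

That a position is winning in $R$ is not sufficient evidence about later users, because the position itself has been reached with the help of $R$. The platform therefore looks at all subsets of $R$. Define
\[
\mu_k(A,P)=2^{-|R|}\,\big|\{Y\subseteq R:(A,P)\text{ is $k$-winning in }Y\}\big| .
\]
Call $(A,P)$ \emph{safe} if, for some integer $k\ge0$,
\begin{equation}\label{eq:safe}
\exp(k/100)\,\mu_k(A,P)\ge M^{|A|+1}.
\end{equation}
Final positions are safe, and safe positions are solvent. For $k>n$ only final positions are $k$-winning. Hence, by Lemma~\ref{lem:basic}(b), the set of $P$ for which $(A,P)$ is safe is empty or a closed half-line $(-\infty,\Pi(A)]$. Put $\Pi(A)=-\infty$ if it is empty. Computing $\Pi(A)$ needs only $\theta$, the bids of $R$, and the values of assignments of users in $R\cup U(A)$.

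\begin{table}[h]
\centering
\begin{tabular}{r l}
\hline
 & \textbf{ONLINE-SAFE}\\
\hline
1 & \textbf{// Phase 1 - Observation}\\
2 & Reject the users of $S$ and $R$, and record their bids\\
3 & $\theta\leftarrow V_{16q}(S)$, \ $A\leftarrow\emptyset$, \ $P\leftarrow0$\\
4 & \textbf{if} $(\emptyset,0)$ is not safe, reject everybody and stop\\
5 & \textbf{// Phase 2 - Posted Prices}\\
6 & \textbf{for} each later user $i$, while $v(A)-P<\theta$, do\\
7 & \quad $p_e\leftarrow\Pi(A+e)-P$ for each $e\in J_i$\\
8 & \quad choose $e\in J_i$ maximizing $p_e-b_e$, where $b_e$ is the bid\\
9 & \quad \textbf{if} $p_e\ge b_e$ then\\
10 & \qquad hire $i$ for $e$ and pay $p_e$\\
11 & \qquad $A\leftarrow A+e$, \ $P\leftarrow P+p_e$\\
12 & Reject all other users and return $(A,P)$\\
\hline
\end{tabular}
\end{table}

\subsection{Properties of the Mechanism}

\begin{lem}\label{lem:three}
For every $v$, ONLINE-SAFE is individually rational, profitable and truthful.
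\end{lem}

\begin{pf}
A user that is offered no prices gets nothing, whatever it bids. Any other user faces prices that do not depend on its bids. It receives the option that is best according to its bids, and declining is one of the options. This gives individual rationality and truthfulness. After each hire $P=\Pi(A)$, so the position is safe and therefore solvent.
\end{pf}

We now assume truthful bids. Call a user outside $U(A)$ \emph{willing} at $(A,P)$ if it owns an available job $e$ such that $(A+e,P+c_e)$ is safe. In Phase 2 a user is hired exactly when it is willing. The new position is safe whichever job the user prefers.

The main step is to show that many users who were never observed are willing at every safe position that is not final.

\begin{lem}\label{lem:supply}
Condition on $S$. With probability at least $1-1/M$ the following holds for all $r\ge0$. At every safe, non-final position $(A,P)$ in which $A$ consists of $r$ available jobs, at least $10(r+1)\ell$ users of $Z$ are willing.
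\end{lem}

\begin{pf}
The target is now fixed. Given $A$, $P$, $k$ and $Y\subseteq U\setminus S$, call an available job $e$ \emph{good for $Y$} if its owner is outside $S\cup Y\cup U(A)$ and $(A+e,P+c_e)$ is $(k+q)$-winning in $Y$. Let $D_P(Y)$ be the set of owners of such jobs. This definition does not involve $R$ or $Z$, and $|D_P(Y)|\le N$.

\emph{Step 1: few subsets of $R$ are misleading.}
Fix $A$ and $k\ge1$. Call $Y$ \emph{misleading} if, for some $P$,
\[
|D_P(Y)|\ge k/2\quad\text{and}\quad|D_P(Y)\cap Z|<k/10 .
\]
Draw the arrival times, and then draw a uniformly random subset $Y$ of $R$. Independently for each user outside $S$, the user lies in $Y$ with probability $1/6$ and in $Z$ with probability $1/3$. So, given $Y$, the users outside $S\cup Y$ lie in $Z$ independently with probability $2/5$.

By Lemma~\ref{lem:basic}(a), the sets $D_P(Y)$ are nested as $P$ varies. If none has $k/2$ or more elements, $Y$ is not misleading. Otherwise let $D$ be the smallest one that does. It is determined by $Y$, and $Y$ can be misleading only if $|D\cap Z|<|D|/5$. By Hoeffding's inequality this has probability at most
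\[
\exp(-2|D|/25)\le\exp(-k/25).
\]
By Markov's inequality, except with probability $\exp(-k/50)$ over the arrival times,
\begin{equation}\label{eq:mis}
2^{-|R|}\,|\{Y\subseteq R:Y\text{ is misleading}\}|\le\exp(-k/50).
\end{equation}
Take a union bound over all $r$, all assignments $A$ of $r$ available jobs, and all $k\ge100(r+1)\ell$. The total failure probability is at most
\[
\sum_{r\ge0}N^r\cdot51\,M^{-2(r+1)}\le\frac{52}{M^2}\le\frac1M .
\]
Assume from now on that \eqref{eq:mis} holds for all these pairs $(A,k)$. The rest of the proof is deterministic.

\emph{Step 2: many subsets of $R$ have a large set $D_P(Y)$.}
Let $(A,P)$ be as in the statement, and write $\mu_j=\mu_j(A,P)$. The position is not final, so $\mu_j=0$ for $j>n$. Choose $k$ to maximize $\exp(k/100)\mu_k$. By \eqref{eq:safe} and the choice of $k$,
\begin{gather}
k\ge100(r+1)\ell,\qquad \exp(-k/50)\le\mu_k/M,\label{eq:k1}\\
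\mu_{k-1}\le\exp(1/100)\,\mu_k\le\tfrac32\mu_k .\label{eq:k2}
\end{gather}

Let $\mathcal E_j$ be the family of subsets of $R$ in which $(A,P)$ is $j$-winning. Each $X\in\mathcal E_k$ contains at least $k$ witnesses. Let $i$ be one of them, with job $e$. The position $(A+e,P+c_e)$ is $(k+q)$-winning in $X$, and so in $X-i$ by Lemma~\ref{lem:basic}(c). Thus $i\in D_P(X-i)$. Also $X-i\in\mathcal E_{k-1}$ by Lemma~\ref{lem:basic}(d). The map $(X,i)\mapsto(X-i,i)$ is injective, so
\[
\sum_{Y\in\mathcal E_{k-1}}|D_P(Y)|\ge k\,|\mathcal E_k| .
\]
Call $Y$ \emph{rich} if $|D_P(Y)|\ge k/2$. By \eqref{eq:k2}, the sets that are not rich contribute at most $\frac34k|\mathcal E_k|$ to this sum. Each rich set contributes at most $N$. The fraction of subsets of $R$ that are rich is therefore at least
\begin{equation}\label{eq:rich}
\frac{k\mu_k}{4N}>\frac{2\mu_k}{M}.
\end{equation}

\emph{Step 3: one rich set exhibits the willing users.}
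Call an available job \emph{rare} if it is good for less than a fraction $\mu_k/M^2$ of the subsets of $R$. The fraction of subsets for which some rare job is good is at most $N\mu_k/M^2\le\mu_k/M$. By \eqref{eq:mis} and \eqref{eq:k1}, the fraction of misleading subsets is also at most $\mu_k/M$. So by \eqref{eq:rich} there is a rich $Y\subseteq R$ that is not misleading and for which no rare job is good.

For this $Y$ we have $|D_P(Y)\cap Z|\ge k/10\ge10(r+1)\ell$. Each user in $D_P(Y)$ owns a job $e$ that is not rare, which means that $\mu_{k+q}(A+e,P+c_e)\ge\mu_k/M^2$. Since $\exp(q/100)=M^3$,
\begin{multline*}
\exp\big((k+q)/100\big)\,\mu_{k+q}(A+e,P+c_e)\\
\ge M\exp(k/100)\,\mu_k\ge M^{r+2}.
\end{multline*}
Hence $(A+e,P+c_e)$ is safe, and the user is willing.
\end{pf}

\begin{lem}\label{lem:time}
The probability that $(\emptyset,0)$ is safe and ONLINE-SAFE does not reach a final position is at most $2/M$.
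\end{lem}

\begin{pf}
Let $t_0=1/2$, and let $t_r$ be the time of the $r$th hire. Call stage $r\ge0$ \emph{active} if Phase 2 starts and makes at least $r$ hires, the position at time $t_r$ is not final, and at least $10(r+1)\ell$ users that arrive after $t_r$ are willing at that position. Only stages $r<N$ can be active. Put $\Delta_r=t_{r+1}-t_r$ if stage $r$ is active, and $\Delta_r=0$ otherwise.

The instance is fixed, so the arrivals up to time $t_r$ determine who is willing and whether stage $r$ is active. Given these arrivals, the remaining arrival times are independent and uniform on $(t_r,1]$. The first willing user to arrive is hired. Hence, conditionally on the past,
\[
\Pr[\Delta_r>x]\le\exp(-10(r+1)\ell x)\qquad(x\ge0).
\]
The conditional expectation of $\exp(9\ell\Delta_r)$ is thus at most $(1-0.9/(r+1))^{-1}$, and
\[
\E\exp\Big(9\ell\sum_r\Delta_r\Big)\le10\prod_{j=2}^{N}\frac{j}{j-1}=10N .
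\]
By Markov's inequality, $\sum_r\Delta_r>1/4$ with probability at most $10N M^{-9/4}\le1/M$.

Now suppose that the event of Lemma~\ref{lem:supply} holds, that $(\emptyset,0)$ is safe, and that no final position is reached. Every position visited is safe. Whenever $t_r\le3/4$, all of $Z$ is still to come, so stage $r$ is active and another hire follows. There are finitely many hires, so some $t_r$ exceeds $3/4$, and then $\sum_r\Delta_r>1/4$. The two exceptional events have total probability at most $2/M$.
\end{pf}

\begin{thm}\label{thm:extract}
Let $v$ be arbitrary, let there be at most $N$ available jobs, and let $d=128q=O(\log N)$. Under random arrival order, ONLINE-SAFE has utility at least $V_d(U)$ with probability at least $1-1/N$.
\end{thm}

\begin{pf}
By Lemma~\ref{lem:thin} with $\lambda=1/4$, we have $\theta=V_{16q}(S)\ge V_d(U)$ except with probability $M^{-3}$. By Lemma~\ref{lem:basic}(a), we always have $\theta\le V_{16q}(U)$.

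A uniformly random subset $Y$ of $R$ contains each user independently with probability $1/8$. By Lemma~\ref{lem:thin}, $V_q(Y)\ge V_{16q}(U)$ except with probability $M^{-3}$. By Markov's inequality, except with probability $2M^{-3}$, this holds for at least half of the subsets of $R$. In that case $\mu_q(\emptyset,0)\ge1/2$. Since $\exp(q/100)/2=M^3/2\ge M$, the position $(\emptyset,0)$ is safe.

By Lemma~\ref{lem:time}, the mechanism therefore ends with utility at least $\theta\ge V_d(U)$, except with probability $3M^{-3}+2/M\le1/N$.
\end{pf}

To earn $w^{(2)}$ we use the sampling auction of \cite{hkp}, which we call SINGLE. It rejects the users that arrive by time $1/2$. Let $\omega$ be the largest $w_i$ among them according to their bids, or $0$ if there are none. Each later user is offered the price $v(\{e\})-\omega$ for each of its jobs $e$, until one user accepts. SINGLE is truthful and individually rational as in Lemma~\ref{lem:three}, and its utility is $0$ or $\omega\ge0$.

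With probability $1/4$, user $i^*$ arrives after time $1/2$ and a fixed other user with $w_i=w^{(2)}$ arrives before it. Then $\omega=w^{(2)}$. If this is positive, $i^*$ accepts unless somebody else already has. So SINGLE has expected utility at least $w^{(2)}/4$.

\begin{thm}\label{thm:main}
Let $v$ be subadditive, and let each user have at most $K$ jobs. Run ONLINE-SAFE with $N=nK$, or SINGLE, with probability $1/2$ each. This mechanism is truthful, individually rational and profitable. Under random arrival order its expected utility is at least $W/O(\log(nK))$, and hence at least $u_{\mathrm{VCG}}/O(\log(nK))$.
\end{thm}

\begin{pf}
The utility is never negative. By Theorem~\ref{thm:extract} and \eqref{eq:W}, with $d=128q$, its expectation is at least
\[
\frac{w^{(2)}}{8}+\frac{V_d(U)}{4}\ge\frac{W}{148\,d}.
\]
The last claim follows from \eqref{eq:vcg}.
\end{pf}

\subsection{Removing the Dependence on the Number of Users}

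In the \emph{catalog model} the platform publishes $K\ge2$ task sets, for example routes or neighborhoods. Every user has one job for each entry of the catalog, with a private cost in $[0,\infty]$. An infinite cost means that the user cannot perform those tasks. The value $v(A)$ depends only on the set of entries that occur in $A$.

\begin{thm}\label{thm:catalog}
In the catalog model with subadditive $v$ and random arrival order, there is a truthful, individually rational and profitable online mechanism with expected utility at least $W/O(\log K)$, for every $n$.
\end{thm}

\begin{pf}
With probability $1/2$ run SINGLE. Otherwise reject the set $U_0$ of users that arrive by time $1/2$, and proceed as follows.

For each entry $a$, order all users by their bids for $a$, breaking ties by independent random labels. Let $\gamma_a$ be the bid of the $(K+1)$st user of $U_0$ in this order, or $\infty$ if there is none. A later user's job for $a$ is \emph{eligible} if its bid is finite and at most $K$ users of $U_0$ precede that user. Eligible bids are at most $\gamma_a$, and the other bids are at least $\gamma_a$.

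Run ONLINE-SAFE on $U\setminus U_0$, with times rescaled to $[0,1]$ and $N=4K(K+1)$, and with two changes. Ineligible jobs are treated as unavailable, and the price of a job $e$ for entry $a$ is lowered to $\min(p_e,\gamma_a)$.

These prices do not depend on the user's own bids, and no ineligible job has a price above its bid. So the user still receives a best option according to its bids, and the mechanism is truthful and individually rational. Paying less keeps a position safe, so it is also profitable. A user is hired exactly when it is willing in the instance restricted to eligible jobs, and the new position is safe. These are the only facts about Phase 2 used in Lemma~\ref{lem:time}. Thus Theorem~\ref{thm:extract} applies to the restricted instance whenever that instance has at most $N$ available jobs.

Fix the labels. For each entry the expected number of eligible jobs is at most $K+1$. By Markov's inequality, there are more than $N$ eligible jobs with probability at most $1/4$.

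Assume $W>0$. Costs are non-negative, so some optimal assignment of $U-i^*$ uses each entry at most once. Among these, choose $O$ to minimize the sum of the ranks of its owners in the orders of their entries. An owner in $O$ can be preceded, in the order of its entry, only by $i^*$ and by the other owners in $O$. Otherwise it could be replaced. There are at most $K$ such users. Hence the set $O_1$ of jobs of $O$ with owners outside $U_0$ consists of eligible jobs.

The sets $O_1$ and $O\setminus O_1$ have the same distribution, and their surpluses sum to at least $W$. So $g(O_1)\ge W/2$ with probability at least $1/2$. With probability at least $1/4$, this holds and there are at most $N$ eligible jobs. By \eqref{eq:nonneg}, Theorem~\ref{thm:game} applies to $O_1$. With $d=128q$, it shows that the restricted instance then has game value at least $(W/2-d\,w^{(2)})/(37d)$. The expected utility is therefore at least
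\[
\frac{w^{(2)}}8+\frac12\cdot\frac14\cdot\frac12\cdot\frac{W/2-d\,w^{(2)}}{37d}\ge\frac{W}{1184\,d},
\]
and $d=O(\log K)$.
\end{pf}

\subsection{Discussion}

Like ONLINE-SMART, our mechanism prices each user against rejected users. As there, the rejected users are indifferent among all their bids. The difference is that one reference solution is replaced by the count \eqref{eq:safe}, which remains reliable when the same reference set is used for every decision.

Theorem~\ref{thm:extract} holds instance by instance, and it can give far more than a logarithmic share. Suppose that there are disjoint groups $G_1,\dots,G_s$ of single-job users with $|G_r|\ge dr$. Suppose also that one user from each of the first $r$ groups always yields non-negative surplus, and yields at least $(1-\varepsilon)\OPT(U)$ when $r=s$. Then $V_d(U)\ge(1-\varepsilon)\OPT(U)$, and with high probability the platform keeps nearly the whole surplus. This is in line with the simulations of \cite{smart}, where the ratio improves as users overlap more.

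Theorem~\ref{thm:main} allows negative costs, so it also covers forward auctions. Let $v$ be $0$ on a downward-closed family and $-\infty$ elsewhere, and let $-c_e$ be a buyer's value for option $e$. The theorem then gives revenue $W/O(\log(nK))$ from buyers that have $K$ options each and arrive in random order.

\section{Limits of Offline and Online Mechanisms}

The lower bounds hold even if truthfulness and individual rationality are required only in expectation over the mechanism's coins. We use the following result.

\begin{thm}[Myerson \cite{myerson}]\label{thm:myerson}
Suppose that a single buyer's value $w\ge0$ for an item has a known bounded distribution. Every mechanism that is truthful and individually rational in expectation has expected revenue at most $\sup_{x\ge0}x\Pr[w\ge x]$.
\end{thm}

A user with one job of stand-alone value $a$ and cost $a-w$ acts as a buyer with value $w$ for being hired. The revenue from this buyer is $a\cdot\mathbf 1[\text{hired}]$ minus the payment, and we call it the user's \emph{contribution}. For coverage values, the platform utility is at most the sum of the contributions.

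Part (a) below is the usual equal-revenue argument (cf.\ \cite{ghksw}), and part (c) adapts the instance of \cite{bik}. Part (b) is the comparison of online with offline payments.

\begin{thm}\label{thm:lower}
Consider truthful and individually rational mechanisms with unlimited computation.
\begin{enumerate}
\item[(a)] For coverage values, every offline mechanism has ratio at least $\ln n$ against $W$ when $K=1$, and at least $\ln K$ in the catalog model with $n\ge K$.
\item[(b)] For coverage values, $K=1$ and even $n$, every online mechanism has ratio at least $\frac14\ln(n/2)$ against $u_{\mathrm{VCG}}$.
\item[(c)] For subadditive values and $K=n^n$, every online mechanism has ratio at least $(n-1)/4=\Omega(\log K/\log\log K)$ against $W$.
\end{enumerate}
\end{thm}

\begin{pf}
(a) Give each user its own task of value $n$, at cost $n-w_i$. Let the $w_i\in[1,n]$ be independent, with $\Pr[w_i\ge x]=1/x$ for $1\le x\le n$. By Theorem~\ref{thm:myerson}, each user contributes at most $1$ in expectation. On the other hand,
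\[
\E W\ge n(1+\ln n)-n=n\ln n .
\]
For the catalog model, use this instance with $K$ users, and take the $K$ tasks as the entries. All other jobs, including those of any further users, have infinite cost.

(b) Let $n=2h$ and $L=\sum_{x=1}^h h/x$. The tasks are the cells of an $h\times h$ grid, each of value $2L$. One team of $h$ users covers the rows, one row each, and a second team covers the columns. User $i$ has cost $2hL-w_i$. In each team, independently, the numbers $w_i$ are a uniformly random permutation of $h/1,h/2,\dots,h/h$.

Each team has surplus $L$. A set that contains a row and a column covers some cell twice, so its surplus is at most $2L-2L=0$. Hence $\OPT(U)=\OPT(U-i)=L$ for every $i$, and $u_{\mathrm{VCG}}=L\ge h\ln h$.

Fix the arrival order. Consider a user that arrives when $j$ members of its team, itself included, remain. Given the earlier bids, its $w_i$ is uniform on $\{h/x:x\in I\}$, where $I$ is the set of indices not yet used in its team. Its outcome does not depend on later bids. By Theorem~\ref{thm:myerson}, its conditional expected contribution is at most $(h/j)\,\Xi$, where
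\[
\Xi=\max_{1\le x\le h}\frac{|I\cap\{1,\dots,x\}|}{x}.
\]
The set $I$ is a uniformly random $j$-subset of $\{1,\dots,h\}$. So the ratios in this maximum, read from $x=h$ down to $x=1$, form a martingale with values in $[0,1]$ and mean $j/h$. Doob's maximal inequality gives $\Pr[\Xi\ge y]\le j/(hy)$. Integrating over $y\in(0,1]$, we get
\[
\E\,\Xi\le\frac jh\Big(1+\ln\frac hj\Big).
\]
Summing over both teams, the expected utility is at most
\[
2\sum_{j=1}^h\Big(1+\ln\frac hj\Big)=2h+2\ln\frac{h^h}{h!}\le4h .
\]
Now average over the arrival order. Some instance has expected utility at most $4h$, while $u_{\mathrm{VCG}}\ge h\ln h$.

(c) Each user has one job of each of $K$ colors. Let $v(A)=|A|$ if all jobs in $A$ have the same color, and $v(A)=-\infty$ otherwise. Each cost is independently $0$ with probability $1/n$, and $1$ otherwise. With probability $1-(1-1/K)^K\ge1/2$, some color has cost $0$ for all users. So $\E W\ge(n-1)/2$. The first hire of an online mechanism fixes the color, and in expectation at most one later user has cost $0$ in that color. The expected surplus, and hence the expected utility, is at most $2$.
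\end{pf}

\begin{remark}\label{rem:np}
Computational efficiency cannot be added, for a known reason \cite{pass}. Given a graph, make each vertex a user that covers its incident edges and one private task. Give every task value $1$, and let each user's cost be its degree. Then $g(A)$ is $|A|$ minus the number of edges inside $A$. So $\OPT(U)$ is the independence number, $W\ge\OPT(U)-1$, and from any $A$ one can extract an independent set of size at least $g(A)$. Approximating the independence number within $n^{1-\varepsilon}$ is NP-hard for every fixed $\varepsilon>0$ \cite{zuckerman}. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no individually rational polynomial time mechanism has a polylogarithmic ratio against $W$, even offline.
\end{remark}

\section{Conclusion}

For single-job users, subadditive values and random arrival order, the best competitive ratio for platform utility is $\Theta(\log n)$ when computation is unrestricted. This holds against the surplus without the best user, and also against the offline VCG utility. Against the first benchmark, seeing all bids in advance improves the worst case by only a constant factor. With a catalog of $K\le n$ task sets and private non-negative costs for each, the ratio is $\Theta(\log K)$.

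Two questions remain. The first is the exact dependence on $K$ in the general model when $K$ is superpolynomial in $n$, where Theorems~\ref{thm:main} and~\ref{thm:lower}(c) differ by a factor $\log\log K$. The second is whether a logarithmic ratio can be reached in polynomial time for structured task sets, such as segments of a road, for which the offline problem is easy.

\end{document}
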